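# The Optimal Rate for Saddle-Point Problems with Four Hölder Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin and Sridharan showed that Optimistic Mirror Descent solves a convex-concave problem at the rate $T^{-(1+\gamma)/2}$, where $\gamma$ is the smallest of the four Hölder exponents of the partial gradients. For every choice of the four exponents, we determine the best rate that a deterministic first-order method can guarantee under these assumptions, up to logarithmic factors. First, we give a nested method that works in any norm. Next, we construct a game on a tree that matches its rate. The optimal exponent is piecewise rational and can depend on each of the four parameters. As a consequence, we identify exactly when the rate of Optimistic Mirror Descent can be improved.

## 1 Introduction

A payoff $\phi(f,x)$ has two partial gradients, and each can vary with either argument. Rakhlin and Sridharan [11, Corollary 5] accordingly assume four Hölder conditions. Their rate retains only the worst of the four exponents. We ask how much the other three are worth.

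Two neighboring problems are understood. For a bilinear coupling added to separable Hölder-smooth terms, Nguyen and Gasnikov [9] obtain the accelerated rate for each term, together with $1/T$ for the coupling. For a general coupling with Lipschitz gradients in Euclidean space, Podlipnova et al. [10] determine the complexity of the strongly convex-concave problem. They show that a rescaled bound of Wang and Li [12] is tight up to logarithms. Their Hölder extension concerns only the separable terms. Neither result covers a nonlinear coupling that is itself only Hölder smooth.

We resolve this case in the setting of [11], where the sets and norms are arbitrary, provided they admit bounded strongly convex regularizers. For example, suppose that each partial gradient is $1/3$-Hölder in its own variable and Lipschitz in the other. Then [11] gives $T^{-2/3}$, and a bilinear coupling would allow $T^{-1}$. We prove that the optimal rate is $T^{-3/4}$.

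The main work is the lower bound. A Hölder condition restricts the gradient at all distances simultaneously, and the hard instance must meet four such restrictions. We build the geometry together with the payoff. The strategies are distributions on the leaves of a tree, and the regularizer is based on entropies of random hashes of a leaf.

## 2 Structured Optimization with Four Exponents

Let $\mathcal F,\mathcal X$ be compact convex sets in finite-dimensional normed spaces. They carry continuous $1$-strongly convex functions $\mathcal R_1,\mathcal R_2$ with values in $[0,1]$, so their diameters are at most $\sqrt8$. We call these data the *geometry*. Player I minimizes, and Player II maximizes, a continuously differentiable convex-concave function $\phi$ satisfying

$$
\begin{aligned}
\|\nabla_f\phi(f,x)-\nabla_f\phi(g,x)\|_*&\le\|f-g\|^a,&
\|\nabla_f\phi(f,x)-\nabla_f\phi(f,y)\|_*&\le\|x-y\|^p,\\
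\|\nabla_x\phi(f,x)-\nabla_x\phi(g,x)\|_*&\le\|f-g\|^q,&
\|\nabla_x\phi(f,x)-\nabla_x\phi(f,y)\|_*&\le\|x-y\|^b
\end{aligned}\tag{1}
$$

on $\mathcal F\times\mathcal X$. The exponents $(a,p,q,b)\in[0,1]^4$ are the $(\alpha,\alpha',\beta,\beta')$ of [11].

A method knows the geometry and the exponents. A query at a point of $\mathcal F\times\mathcal X$ returns $\phi$ and both partial gradients. If $V$ is the value of the game, the errors of an output $(\hat f,\hat x)$ are

$$
\mathrm{err}_1=\max_x\phi(\hat f,x)-V,\qquad \mathrm{err}_2=V-\min_f\phi(f,\hat x).
$$

Our bounds hold for each error, so by exchanging the players we may assume $a\le b$. For $\sigma\in[0,1]$, define

$$
\nu=\frac{\big((1+a)\sigma-(b-a)/2\big)_+}{1+b},\qquad A(\sigma)=\frac{1+a}{2}+a\sigma,
$$

$$
C(\sigma)=\max\left\{\frac{(1-\nu)(1+p)}2,\ \ \frac{(1-\nu)(1+q)}2-(1-q)(\sigma-\nu),\ \ \frac{(1-\sigma)(1+q)}2\right\},
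$$

and

$$
\rho=\max_{\sigma\in[0,1]}\min\{A(\sigma),C(\sigma)\}.
$$

All implied constants below are absolute.

**Theorem 1.** *Let $a\le b$ and let $T$ be sufficiently large.*

1. *In every geometry, a deterministic method with $T$ queries guarantees $\mathrm{err}_1+\mathrm{err}_2=O\big((\log^2T/T)^\rho\big)$.*
2. *There is a geometry with the following property. For every deterministic method with $T$ queries and each $i\in\{1,2\}$, some convex-concave $\phi$ satisfying (1) forces $\mathrm{err}_i=\Omega(T^{-\rho}/\log T)$.*

*If $a=b$ or $\max\{p,q\}\le a$, the lower bound holds with Euclidean norms and without the logarithm.*

**Corollary 2.** *Let $c=\max\{p,q\}$. Then*

$$
\rho=\begin{cases}
\dfrac{1+c}{2}&\text{if }c\le a,\\[2mm]
\dfrac{(1+c)(1+3a)}{2(1+c+2a)}&\text{if }a=b\le c,\\[3mm]
\min\left\{\dfrac{1+3a}{2},\ \dfrac{1+4a+3ab}{2(1+2a+ab)}\right\}&\text{if }p=1.
\end{cases}
$$

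*Over the whole parameter range, the exponent $(1+\gamma)/2$ of [11] is optimal if and only if $a=0$ or $p=q\le a$.*

In the examples below, the first two rows show that extra smoothness helps even when it belongs to the player who is already smoother. The last two show that the cross exponents are not interchangeable.

| $(a,p,q,b)$ | Exponent in [11] | Optimal exponent |
|---|---|---|
| $(1/3,\,1,\,1,\,1/3)$ | $2/3$ | $3/4$ |
| $(1/3,\,1,\,1,\,1)$ | $2/3$ | $5/6$ |
| $(1/3,\,1/2,\,0,\,1)$ | $1/2$ | $3/4$ |
| $(1/3,\,0,\,1/2,\,1)$ | $1/2$ | $7/10$ |

Both halves of the theorem use three positive integers $N,m,n$. Write $M=Nm$ and $L=Nmn$, and set

$$
H_a=L^{\frac{1+a}2}(mn)^a,\quad H_b=\frac{L^{\frac{1+b}2}n^b}{m},\quad H_p=M^{\frac{1+p}2},\quad H_q=M^{\frac{1+q}2}m^{q-1},\quad H_q'=N^{\frac{1+q}2}.
$$

The three integers are loop lengths in the algorithm and length scales in the hard instance.

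## 3 A Nested Method

The innermost loop is accelerated gradient descent for Hölder-smooth functions (see Nesterov [8]). We need a version that also returns a lower model.

**Lemma 3.** *Let $h$ be convex on a compact convex set of diameter at most $\sqrt8$, with an $\alpha$-Hölder gradient of constant $H\le1$, where $\alpha\in[0,1]$. Let $\omega$ be known, continuous and $\lambda$-strongly convex. Suppose that*

$$
H(d_0/n)^{1+\alpha}\le\frac{\delta}{4n},\qquad\text{where } d_0^2=\frac{\delta}{\lambda n}.
$$

*Then $O(n\log(2+1/\delta))$ queries yield a point $w$ and a convex combination $\ell$ of tangent planes of $h$ such that $(h+\omega)(w)\le\min(\ell+\omega)+\delta$.*

The outer loop is a dual-averaging form of the prox-method of Nemirovski [5]. The middle loop takes contracting proximal steps, as in Doikov and Nesterov [2]. Nested accelerated schemes for smooth Euclidean games appear in [4, 10, 12]. Set

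$$
\epsilon=\frac{4}{\min\{H_a,H_b,\max\{H_p,H_q\}\}},\qquad \lambda=\epsilon N,\qquad \delta=\frac\epsilon m,\qquad \tau=\frac1{2m}.
$$

> **For** $k=1,\dots,N$:
>
> **Regularize.** Let $\omega_1=\lambda\mathcal R_1+\sum_{i<k}\ell_i$ and $\omega_2=\lambda\mathcal R_2-\sum_{i<k}\ell_i^\circ$, each shifted to have minimum zero.
>
> **Initialize.** Pick any $g\in\mathcal F$ and a $\delta$-maximizer $\bar x$ of $\phi(g,\cdot)-\omega_2$. Let $\ell$ be the tangent plane of $\phi(\cdot,\bar x)$ at $g$, and let $\bar f=\arg\min(\ell+\omega_1)$.
>
> **Repeat** $O(m\log 2L)$ times:
>
> 1. Let $z=\arg\min(\ell+\omega_1)$ and $g=(1-\tau)\bar f+\tau z$.
> 2. Find a $\delta$-maximizer $x$ of $\phi(g,\cdot)-\omega_2$.
> 3. Apply Lemma 3 to $h(w)=\phi((1-\tau)\bar f+\tau w,x)$ and $\omega=(1-\tau)\ell+\omega_1$. Obtain $w$ and the corresponding combination $\ell'$ of tangent planes of $\phi(\cdot,x)$.
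> 4. Update $(\bar f,\bar x,\ell)\leftarrow(1-\tau)(\bar f,\bar x,\ell)+\tau(w,x,\ell')$.
>
> **Record** $(f_k,x_k,\ell_k)=(\bar f,\bar x,\ell)$. Apply Lemma 3 to $-\phi(f_k,\cdot)$ and $\omega_2$, and call its model $-\ell_k^\circ$.
>
> **After round $N$, output** the average of the pairs $(f_k,x_k)$.

All $\delta$-maximizers are computed by Lemma 3. Apart from queries, the method only needs to minimize a regularizer plus a linear function.

**Proposition 4.** *The method makes $O(L\log^2 2L)$ queries and guarantees $\mathrm{err}_1+\mathrm{err}_2\le10\epsilon$.*

## 4 A Game on a Tree

Each player has a hidden path in a tree, and is rewarded for following it further than the opponent follows theirs. The paths are divided into stages of $n$ levels. The players interact only at the resolution of stages, which keeps the cross smoothness constants small. Nevertheless, a query reveals only one more level.

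### 4.1 The Geometry

Let $J=2L$ and $\kappa=c_0J^{-3}$, where $c_0\le1/100$ is a small absolute constant. Take a complete tree of depth $J$ with branching factor $B\ge LJ/\kappa^2$. Both $\mathcal F$ and $\mathcal X$ are the simplex on its leaves.

For a vector $z$ indexed by the leaves, let $z[e]$ be its total weight below the node $e$. Put $|z|_0^2=\sum_{e\ne\text{root}}z[e]^2$, which is at most $J$ on the simplex. For a sequence $g$, write $\operatorname{lip}(g)=\max_i|g_{i+1}-g_i|$.

**Lemma 5.** *Let $k\in\{1,n\}$ and $r\ge1$. There is a seminorm $|\cdot|_{k,r}$ and a function $\mathcal R_{k,r}$ from the simplex to $[0,J/(kr)]$ that is $1$-strongly convex for this seminorm. Moreover, for every path $\pi_1,\dots,\pi_J$ from the root and every sequence $g$,*

$$
\Big|\sum_{i=1}^{J/k}(g_i-g_{i-1})\,z[\pi_{ik}]\Big|\le2\big(|g|_\infty+r\operatorname{lip}(g)\big)|z|_{k,r}.
$$

With $r$ ranging over the powers of two in $[1,2M]$, define

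$$
\|z\|^2=\frac{|z|_0^2+|z|_{1,1}^2}{J}+\sum_r\frac{r\,|z|_{n,r}^2}{2M},\qquad
\mathcal R=\frac{\frac12|\cdot|_0^2+\mathcal R_{1,1}}J+\sum_r\frac{r\,\mathcal R_{n,r}}{2M}.\tag{2}
$$

Then $\mathcal R$ is $1$-strongly convex with range $O(\log J)$. We normalize it at the end. When $m=1$, we can instead use the Euclidean norm

$$
\|z\|^2=\frac{|z|_0^2}J+\frac1{2M}\sum_{\operatorname{depth}(e)\in\{n,2n,\dots,J\}}z[e]^2,\tag{3}
$$

with $\mathcal R=\frac12\|\cdot\|^2\le1$.

A *profile map* is a map $u=(1,u_1,\dots,u_J)$ whose entries $u_j$ are linear forms satisfying $|u_j(z)-z[\pi_j]|\le\kappa|z|_0/\sqrt J$ for some path $\pi$. Its *truncation* replaces $u_j$ by zero for $j>L$. Both maps send the simplex into the convex set

$$
\mathcal U=\{u:\ u_0=1,\ |u-\hat u|_\infty\le\kappa\text{ for some }1=\hat u_0\ge\dots\ge\hat u_J\ge0\}.
$$

### 4.2 The Payoff

For profiles $u,v\in\mathcal U$ and $0\le i\le2M$, write

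$$
P_i=mu_{in},\qquad \eta_i=v_{in},\qquad S_i=P_i-P_{i+1},\qquad t_i=\eta_i-\eta_{i+1},
$$

with $P_{2M+1}=\eta_{2M+1}=0$. Up to $O(\kappa)$, the numbers $S_i/m$ and $t_i$ are the probabilities that the players get exactly as far as stage $i$. For $i<2M$, let $\mu_i(u)=(u_{in+j-1}-u_{in+j})_{j=1}^n$.

We start from the bilinear game $-\sum_kt_kP_{k+1}/m$ and add three ingredients.

The first stops the game from revealing the end of a stage too early. Let $\theta(0)=0$, where $\theta'$ equals $1$ on $(-\infty,2]$, equals $0$ on $[6,\infty)$, and is linear in between. Thus $\theta=4$ on $[6,\infty)$. With $d=\theta(S)-t$, define

$$
\Gamma(S,P,t,\eta)=\tfrac12(d-P)_+^2-\tfrac12d_+^2-\tfrac12(-d-\eta)_+^2+(-d)_+^2-\int_0^S\theta .
$$

The idea of a nonlinear link whose derivatives in distant coordinates vanish until those coordinates are reached is due to Podlipnova et al. [10]. Our link is designed to have a bounded gradient even when $S$ is large.

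The second ingredient restores convexity while revealing one level at a time. For $z\in\mathbb R^n$, let

$$
\Lambda(z)=\max\Big\{\langle g,z\rangle-\frac{g_1^2}2-\frac1{2n}\sum_{j=2}^ng_j^2\ :\ g_1\le20,\ \ g_{j+1}\le g_j+J\kappa\Big\}.
$$

The third spreads a sharp drop in Player I's profile over order $m$ stages, as seen by Player II. Let $\zeta(0)=0$ and $\zeta'(P)=\min\{1,P_+/2\}$. With $w$ ranging over probability vectors on $\{k,\dots,2M+1\}$, put

$$
Q_k=\max_w\Big\{\sum_jw_j\big(\zeta(P_k)-\zeta(P_j)-8(j-k)\big)+\frac{1-|w|_2^2}2\Big\}.
$$

This is a smoothed maximum in the sense of [7].

Finally, let $\chi_i=1$ if $n>1$ and $i<M$, and let $\chi_i=0$ otherwise. Define

$$
\Psi_i=\Gamma(S_i,P_{i+1},\chi_it_i,\chi_i\eta_{i+1})+10\Lambda(m\mu_i(u))-10\chi_i\Lambda(\mu_i(v)),
$$

$$
m\,\Phi(u,v)=-\sum_{k=0}^{2M}t_kP_{k+1}+\sum_{k=0}^{2M}(t_k+2\kappa)Q_{k+1}+\sum_{i=0}^{2M-1}\Psi_i.\tag{4}
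$$

When $m=n=1$, we keep only the first sum. Let $\mathbf 1$ be the all-ones profile, and let $\mathbf 1'$ agree with it up to index $L$ and vanish afterwards.

**Lemma 6.** *On $\mathcal U\times\mathcal U$, the following hold.*

*(a) $\Phi$ is convex-concave.*

*(b) If $k\le L$ and $u_j=v_j=0$ for all $j\ge k$, then $\partial_{u_j}\Phi=\partial_{v_j}\Phi=0$ for all $j>k$.*

*(c) Always $\Phi(u,\mathbf 1)\ge0$. If $u$ vanishes beyond index $L$, then $\Phi(u,\mathbf 1')\ge0$. If $v$ vanishes beyond index $L$, then $\Phi(\mathbf 1,v)\le-1/2$.*

**Lemma 7.** *Let $u,v$ be profile maps, with $v$ possibly truncated. In the norm (2), the function $\phi(f,x)=\Phi(u(f),v(x))$ satisfies the inequalities in (1) with exponents $a,p,q,b$ and respective constants*

$$
O(H_a),\qquad O(H_p),\qquad O(\max\{H_q,H_q'\}),\qquad O(H_b).
$$

*The last constant is zero if $n=1$, and the first is zero if $m=n=1$. If $m=1$, the same statements hold in the norm (3).*

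Part (b) of Lemma 6 is a zero-chain property in the sense of [1]. A resisting oracle, following Nemirovski and Yudin [6], turns it into a bound for all deterministic methods.

**Proposition 8.** *Let $H=\max\{H_a,H_b,H_p,H_q,H_q'\}$, omitting $H_b$ if $n=1$, and also $H_a$ if $m=n=1$. In a suitable geometry, for every deterministic method with fewer than $L$ queries and each $i\in\{1,2\}$, some instance satisfying (1) forces $\mathrm{err}_i=\Omega(1/(H\log 2L))$. If $m=1$, the geometry can be Euclidean and the logarithm can be dropped.*

We also need the classical bound for Hölder-smooth minimization [3, 6]. We adapt the construction of Guzmán and Nemirovski [3] so that it applies to either player's error.

**Lemma 9.** *In a suitable Euclidean geometry, for every deterministic method with $T$ queries and each $i\in\{1,2\}$, some instance satisfying (1) forces $\mathrm{err}_i=\Omega(T^{-(1+3a)/2})$.*

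## 5 Discussion

Theorem 1 shows how far Corollary 5 of [11] can be improved under its own assumptions. The lower bound concerns deterministic methods that query feasible points. It is a worst case over geometries, and the tree has $\exp(O(T\log T))$ leaves. We do not claim that the rate is optimal on each particular domain. Its optimality on the Euclidean ball, and for randomized methods, remains open here.

The nested method also uses the exponents and coordinates the two players. It would be interesting to know whether uncoupled no-regret algorithms can attain $\rho$.

## References

[1] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[2] N. Doikov and Yu. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 2020.

[3] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

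[4] T. Lin, C. Jin, and M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[5] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

[6] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[8] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

[9] N. T. Nguyen and A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846.

[10] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

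[11] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[12] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

## Proofs

**Proof of Theorem 1.** Since $a\le b$, both $\nu$ and $\sigma-\nu$ are nonnegative and nondecreasing in $\sigma$. Hence $C$ is nonincreasing, while $A$ is nondecreasing. For $K\ge1$, choose

$$
N=\lceil K^{1-\sigma}\rceil,\qquad m=\lceil K^{\sigma-\nu}\rceil,\qquad n=\lceil K^\nu\rceil.
$$

Then $K\le L\le8K$ and $H_a\asymp K^{A(\sigma)}$. The three entries of $C(\sigma)$ are the exponents of $H_p,H_q,H_q'$. The exponent of $H_b/H_a$ is $(b-a)/2+(1+b)\nu-(1+a)\sigma$. It is nonnegative, and it is zero if $\nu>0$.

For the upper bound, take a maximizing $\sigma$ and $K\asymp T/\log^2T$. If one of the first two entries attains $C(\sigma)$, Proposition 4 gives error $O(K^{-\rho})$. Otherwise, keep $N$ and use $m=1$ and $n=\lceil K^\sigma\rceil$. Then $H_b\ge H_a\asymp K^{A(\sigma)}$ and $H_q\asymp K^{C(\sigma)}$, so the same bound follows.

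For the lower bound, take $K=T+1$. There are three cases.

- If $C(0)\le A(0)$, then $\rho=C(0)$. Apply Proposition 8 with $\sigma=0$, so that $m=n=1$.
- If $C(1)\ge A(1)$, then $\rho=(1+3a)/2$. Apply Lemma 9.
- Otherwise $A(\sigma)=C(\sigma)=\rho$ for some $\sigma$. At this $\sigma$, either $n=1$ or $H_b\asymp H_a$. So Proposition 8 applies with $H\asymp K^\rho$.

If $\max\{p,q\}\le a$, we are in the first case. If $a=b$, then $\nu=\sigma$ and $m=1$. This proves the Euclidean statement. ∎

**Proof of Corollary 2.** If $c\le a$, then $\rho=C(0)=(1+c)/2$.

If $a=b\le c$, then $C(\sigma)=(1-\sigma)(1+c)/2$, which meets $A$ at $\sigma=(c-a)/(1+c+2a)$.

If $p=1$, then $C=1-\nu$. Put $\hat a=a(1+b)/(1+a)$. On the increasing branch of $\nu$ we have $A=(1+\hat a)/2+\hat a\nu$. The two functions therefore meet at height $(1+3\hat a)/(2+2\hat a)$, unless $\sigma=1$ is reached first. This gives the third formula.

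For the last claim, recall that $\gamma=\min\{a,p,q\}$. If $a=0$, then $\rho=1/2$. If $c>a>0$, both $A$ and $C$ exceed $(1+a)/2$ for small $\sigma>0$. If $c\le a$, then $\rho=(1+\gamma)/2$ exactly when $p=q$. ∎

**Proof of Lemma 3.** Maintain $w$ and $\ell$, and let $\Delta=(h+\omega)(w)-\min(\ell+\omega)$. Start with any tangent plane and $w=\arg\min(\ell+\omega)$, so that $\Delta\le8$.

Put $s=1/(2n)$ and $z=\arg\min(\ell+\omega)$. Let $\ell'$ be the tangent plane at $(1-s)w+sz$, and set

$$
\ell_+=(1-s)\ell+s\ell',\qquad z_+=\arg\min(\ell_++\omega),\qquad w_+=(1-s)w+sz_+.
$$

With $d=\|z_+-z\|$, strong convexity and smoothness give

$$
\begin{aligned}
\min(\ell_++\omega)&\ge(1-s)\min(\ell+\omega)+s(\ell'+\omega)(z_+)+\lambda d^2/4,\\
(h+\omega)(w_+)&\le(1-s)(h+\omega)(w)+s(\ell'+\omega)(z_+)+H(sd)^{1+\alpha}.
\end{aligned}
$$

By assumption,

$$
H(sd)^{1+\alpha}\le\frac\delta{4n}\max\{1,d^2/d_0^2\}\le \frac{s\delta}2+\frac{\lambda d^2}4.
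$$

Thus $\Delta_+\le(1-s)\Delta+s\delta/2$, and the claim follows by iteration. ∎

**Proof of Proposition 4.** Here $d_0^2=1/L$. For Player II, the hypothesis of Lemma 3 is $\epsilon\ge4/H_b$. In step 3 the Hölder constant is at most $m^{-1-a}$, so the hypothesis follows from $\epsilon\ge4/H_a$. Since $1/\delta\le L^3$, the query count follows.

Integrating the cross conditions in (1) gives

$$
|\phi(f,y)-\phi(g,y)-\phi(f,x)+\phi(g,x)|\le D(\|f-g\|,\|y-x\|),
$$

where $D(d,e)=\min\{de^p,d^qe\}$. For $r^2=1/M=\delta/\lambda$, the choice of $\epsilon$ gives $D(r/m,r)\le\delta/4$. Also, $D$ is monotone and $D(sd,se)\le s^2D(d,e)$ for $s\ge1$. Hence

$$
D(\tau d,e)\le(\delta+\lambda d^2+\lambda e^2)/4.\tag{5}
$$

Fix an outer round. Let $G(f)=\max_x[\phi(f,x)-\omega_2(x)]$ and

$$
\Delta=(G+\omega_1)(\bar f)-\min(\ell+\omega_1)+\omega_2(\bar x).
$$

Initially $\Delta\le16+\delta$, since the mixed difference and the tangent-plane error are each at most $8$. Concavity in $x$ preserves the invariant $\ell\le\phi(\cdot,\bar x)$.

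Consider one repetition, and put $d=\|w-z\|$. Strong concavity at the midpoint of $x$ and any $y$ gives

$$
\phi(g,y)-\omega_2(y)\le\phi(g,x)-\omega_2(x)+2\delta-\lambda\|y-x\|^2/4.
$$

Since $\|\bar f_+-g\|=\tau d$, inequality (5) yields

$$
G(\bar f_+)\le\phi(\bar f_+,x)-\omega_2(x)+9\delta/4+\lambda d^2/4.\tag{6}
$$

The guarantee in step 3 reads

$$
\phi(\bar f_+,x)+(1-\tau)\ell(w)+\omega_1(w)\le\delta+(1-\tau)\ell'(\bar f)+\min(\ell_++\omega_1).\tag{7}
$$

We also have $\ell'(\bar f)\le G(\bar f)+\omega_2(x)$ and $(\ell+\omega_1)(w)\ge\min(\ell+\omega_1)+\lambda d^2/2$. Substitute these into (7), add (6), and use convexity of $\omega_1$ and $\omega_2$. The result is

$$
\Delta_+\le(1-\tau)\Delta+13\delta/4.
$$

After $O(m\log2L)$ repetitions, $\Delta\le7\epsilon$.

The recorded model satisfies $\ell_k^\circ\ge\phi(f_k,\cdot)$ and $\max(\ell_k^\circ-\omega_2)\le G(f_k)+\delta$. As $\omega_1,\omega_2\ge0$, we obtain

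$$
\min(\omega_1+\ell_k)+\min(\omega_2-\ell_k^\circ)\ge-8\epsilon.
$$

The left side is the increment in $k$ of $\min(\lambda\mathcal R_1+\sum_{i\le k}\ell_i)+\min(\lambda\mathcal R_2-\sum_{i\le k}\ell_i^\circ)$, which is nonnegative at $k=0$. Therefore, for all $f$ and $x$,

$$
\sum_k\big(\phi(f_k,x)-\phi(f,x_k)\big)\le\sum_k\big(\ell_k^\circ(x)-\ell_k(f)\big)\le2\lambda+8N\epsilon.
$$

Divide by $N$ and apply Jensen's inequality. ∎

**Proof of Lemma 5.** Let $I=J/k$. Select each of the depths $k,2k,\dots,Ik$ independently with probability $1/r$, and give every node an independent fair bit. Hash a leaf to the list of bits of its ancestors at the selected depths, counting a leaf as its own ancestor. Let $\tilde z$ be the push-forward of $z$ under this hash, and define

$$
|z|_{k,r}=\mathbb E|\tilde z|_1,\qquad \mathcal R_{k,r}(z)=\mathbb E\,\mathrm{KL}(\tilde z\,\|\,\text{uniform}).
$$

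The expected number of bits is $I/r$, which bounds the range. Strong convexity follows from that of negative entropy in $\ell_1$ and Jensen's inequality.

For a leaf $e$, let $(Y(e)+1)k$ be the first selected depth at which its bit differs from that of $\pi$. Put $Y(e)=I$ if there is none. Given the randomness, $Y(e)$ is a function of the hash of $e$.

Suppose that $e$ follows $\pi$ for exactly $i$ complete blocks of $k$ levels. Each later block then shows a difference independently with probability $1/(2r)$. Define $\tilde g_I=g_I$ and $\tilde g_i=g_{i+1}+2r(g_i-g_{i+1})$. Backward induction on $i$ gives $\mathbb E\tilde g_{Y(e)}=g_i$.

The sum in the lemma thus equals $\mathbb E\sum_ez[e](\tilde g_{Y(e)}-g_0)$, with $e$ ranging over the leaves. Its absolute value is at most $|\tilde g-g_0|_\infty\,\mathbb E|\tilde z|_1$, as required. ∎

**Proof of Lemma 6.** We first record some properties of $\Lambda$. Its gradient is the maximizer $g$, which is $n$-Lipschitz in $\ell_2$ by strong concavity. Every argument $z$ used in (4) has $z_j\ge-J\kappa/n$. Replacing each $g_j$ by $\max\{g_j,-J\kappa\}$ preserves feasibility and does not decrease the objective, so $g_j\ge-J\kappa$. Three facts follow.

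- **(Λ1)** If $z_j=0$ for all $j\ge k$, then $g_j=0$ for all $j\ge k$. Indeed, replacing this tail of $g$ by zeros is feasible and does not decrease the objective.
- **(Λ2)** We have $|g_1|\le2|z|_1+nJ\kappa$, since comparison with $g=0$ gives $g_1^2/2\le(|g_1|+nJ\kappa)|z|_1$. Together with the constraints, this shows that $(0,g_1,\dots,g_n,0)$ has total variation $O(\min\{1,|z|_1\}+nJ\kappa)$.
- **(Λ3)** The function $\Lambda(z)-\frac14(\sum_jz_j)^2$ is convex on $\{|z|_1<8\}$. There the constraint $g_1\le20$ is inactive by (Λ2). The other constraints are invariant under adding a constant to $g$. Split $g$ into a constant and a vector of mean zero for the weights $(1,1/n,\dots,1/n)$, whose sum is $W<2$. This writes $\Lambda$ as $(\sum_jz_j)^2/(2W)$ plus a maximum of affine functions.

Next, write $y_j=\zeta(P_k)-\zeta(P_j)-8(j-k)$ for the terms in $Q_k$. Then

$$
0\le\max_jy_j\le Q_k\le\max_jy_j+\tfrac12.\tag{8}
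$$

Moreover, $Q_k=0$ if $y_j\le-1$ for all $j>k$, because the objective is then at most $-(1-w_k)^2/2$.

*(a)* All functions involved are continuously differentiable and semialgebraic. It suffices to check second derivatives along a segment, away from finitely many points. Dots denote derivatives along the segment.

Fix $v$. The five terms of $\Gamma$ have second derivatives at least

$$
-\tfrac54\dot S^2,\qquad-\dot S^2,\qquad-\dot S^2,\qquad0,\qquad-\dot S^2.
$$

Here we used $-1/4\le\theta''\le0$ and $d-P\le5$, and the fact that the third and fourth terms vanish unless $S<2$.

If $S_i\le7$, then $|m\mu_i(u)|_1<8$. By (Λ3), the term $10\Lambda$ contributes at least $5\dot S_i^2$, so $\ddot\Psi_i\ge0$. If $S_i>7$, then $\Gamma$ equals $\frac12(4-\chi_it_i-P_{i+1})_+^2$ plus an affine function of $u$. In all cases,

$$
\ddot\Psi_i\ge\mathbb I\{S_i>7,\ P_{i+1}<2\}\,\dot P_{i+1}^2.\tag{9}
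$$

Freezing the maximizer $w$ in $Q_k$ shows that $\ddot Q_k\ge-\sum_{j>k}w_j\zeta''(P_j)\dot P_j^2$. If $w_j>0$ with $j>k$, optimality gives $y_j-w_j\ge y_{j-1}-w_{j-1}$. Hence $\zeta(P_{j-1})-\zeta(P_j)>7$, and so $S_{j-1}>7$.

Now $\zeta''\le1/2$, and $\zeta''$ vanishes above $2$. The weights $t_k+2\kappa$ are nonnegative and sum to at most $2$. Since $P_{2M+1}$ is constant, (9) absorbs all the negative curvature of the second sum in (4). Thus $\Phi$ is convex in $u$.

For fixed $u$, the first two sums are affine in $v$. When $\chi_i=1$, we have $\ddot\Gamma\le3\dot t_i^2$, while $-10\Lambda$ contributes at most $-5\dot t_i^2$. Thus every $\Psi_i$, and hence $\Phi$, is concave in $v$.

*(b)* The terms involving $\Lambda$ have the required property by (Λ1). The remaining terms only involve indices divisible by $n$. Consider $j=(i+1)n>k$, so that $P_{i+1}=\eta_{i+1}=0$.

At $P=\eta=0$ and $t\le2$, direct differentiation gives

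$$
\partial_P\Gamma=-d_+,\qquad\partial_S\Gamma=-(-d)_+-\theta(S),\qquad\partial_\eta\Gamma=\partial_t\Gamma=(-d)_+.
$$

So $\partial_P\Gamma-\partial_S\Gamma=t$ and $\partial_\eta\Gamma-\partial_t\Gamma=0$. The term $\Gamma$ of stage $i+1$, if present, has all arguments zero and hence zero gradient. The functions $Q$ have zero derivative in $P_{i+1}$, because $\zeta'(0)=0$.

The derivative in $u_j$ is therefore $-(1-\chi_i)t_i$. If $\chi_i=0$, then $n=1$ or $i\ge M$. Either way $in\ge k$, so $t_i=0$.

The derivative in $v_j$ vanishes because $P_{i+1},P_{i+2},Q_{i+1},Q_{i+2}$ are all zero.

*(c)* For $v\in\{\mathbf 1,\mathbf 1'\}$, each $\Psi_i(\cdot,v)$ is convex, with zero value and zero gradient at $\mathbf 1$. It is therefore nonnegative, as is the second sum in (4). The first sum is $0$ for $v=\mathbf 1$ and $-P_{M+1}$ for $v=\mathbf 1'$. This proves the first two claims.

Similarly, $\Psi_i(\mathbf 1,\cdot)\le0$ by concavity. Let $u=\mathbf 1$, and let $v$ vanish beyond index $L$. Then $t_k=0$ for $k>M$, and the first sum equals $-m$. For $k\le M$ we have $Q_{k+1}=0$, because $m-8M\le-1$. By (8), the rest of the second sum is at most $3\kappa mM\le m/2$. ∎

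**Proof of Lemma 7.** The definition of the norm and Lemma 5 give, for any coefficients $c_j$,

$$
\Big\|\sum_jc_ju_j\Big\|_*\lesssim\sqrt J\,\min\Big\{|c|_2,\ \max_k\Big|\sum_{j\le k}c_j\Big|\Big\}.\tag{10}
$$

For any sequence $g$ and $1\le r\le2M$, they also give

$$
\Big\|\nabla_f\sum_ig_iS_i/m\Big\|_*\lesssim\sqrt{M/r}\,\big(|g|_\infty+r\operatorname{lip}(g)\big).\tag{11}
$$

Indeed, both bounds hold for the exact forms $z[\pi_j]$. The perturbations have dual norm at most $\kappa$ each and are absorbed in the constants. The same bounds hold for $v$, with $t_i$ in place of $S_i/m$. Truncation amounts to setting $c_j=0$ for $j>L$ and $g_i=g_M$ for $i>M$.

Write $\Delta$ for the change between two points. By duality,

$$
|\Delta u|_2\lesssim\sqrt J\|\Delta f\|,\quad|\Delta v|_2\lesssim\sqrt J\|\Delta x\|,\quad|\Delta S|_1\lesssim m\sqrt M\|\Delta f\|,\quad|\Delta t|_1\lesssim\sqrt M\|\Delta x\|.
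$$

*Bounds on the ingredients.* The maximizer in $Q_k$ is the Euclidean projection of $(-\zeta(P_j)-8j)_j$ onto the simplex. Hence $\nabla_PQ_k$ is $O(1)$-Lipschitz in $\ell_2$, and its $\ell_1$ norm is at most $2$.

Let $\Gamma_i$ denote $\Gamma$ at the arguments of stage $i$. On these arguments, the gradient of $\Gamma$ is bounded and $O(1)$-Lipschitz, with

$$
\partial_P\Gamma=-(\theta(S)-t-P)_+,\qquad\partial_\eta\Gamma=(t-\theta(S)-\eta)_+.\tag{12}
$$

We claim that

$$
\sum_i|\partial_P\Gamma_i|=O(1),\qquad\sum_i|\partial_\eta\Gamma_i|=O(1).\tag{13}
$$

For exactly monotone profiles, the second sum is at most $\sum_it_i=1$. In the first sum, only stages with $P_{i+1}<4$ contribute. The earliest contributes at most $4$, and the others at most the sum of their $S_i$, which is below $4$. Perturbing the profiles adds $O(Mm\kappa)$. This proves (13).

*Exponent $a$.* The partial sums of $\nabla_u\Phi$ are $O(1)$. Indeed, the first two sums in (4) and the terms $\partial_P\Gamma_i$ contribute a vector of bounded $\ell_1$ norm. The terms $\Lambda$ and $\partial_S\Gamma_i$ contribute a bounded coefficient to each difference $u_{j-1}-u_j$, and these contributions telescope.

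Also, $\nabla_u\Phi$ is $O(mn)$-Lipschitz in $u$ for the $\ell_2$ norm, since each coordinate belongs to at most two stages. By (10),

$$
\|\Delta\nabla_f\phi\|_*\lesssim\sqrt J\min\{1,mn\sqrt J\|\Delta f\|\}\lesssim H_a\|\Delta f\|^a.
$$

*Exponent $b$.* Only the terms $\Psi_i/m$ with $\chi_i=1$ are nonlinear in $v$. By the same argument, their total gradient has partial sums $O(1/m)$ and is $O(n/m)$-Lipschitz. Hence

$$
\|\Delta\nabla_x\phi\|_*\lesssim\frac{\sqrt J}m\min\{1,n\sqrt J\|\Delta x\|\}\lesssim H_b\|\Delta x\|^b.
$$

If $n=1$, then $\phi$ is affine in $x$. If $m=n=1$, it is also affine in $f$.

*Exponent $p$.* When $x$ changes, the change in $\nabla_f\phi$ is the gradient of $\sum_ig_iS_i/m$ for some fixed sequence $g$. We claim that $|g|_\infty\lesssim|\Delta t|_1$. The first two sums in (4) change the coefficients of the $u_{in}$ by $O(|\Delta t|_1)$ in $\ell_1$. So do the terms $\partial_P\Gamma_i$, which by (12) depend on $x$ only through $t_i$. Finally, each $\partial_S\Gamma_i$ changes by $O(|\Delta t|_1)$ and affects only $g_i$. This proves the claim, and (11) with $r=1$ gives

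$$
\|\Delta\nabla_f\phi\|_*\lesssim\sqrt M\min\{1,\sqrt M\|\Delta x\|\}\le H_p\|\Delta x\|^p.
$$

*Exponent $q$.* The part of $\nabla_x\phi$ that depends on $f$ is $\frac1m\sum_kh_k\nabla_xt_k$, where

$$
h_k=Q_{k+1}-P_{k+1}+\chi_k\partial_t\Gamma_k+\sum_{i<k}\chi_i\partial_\eta\Gamma_i.
$$

Put $y=m\sqrt M\|\Delta f\|$ and $E=|\Delta h|_\infty$. The bounds on the ingredients, including (12), give $E\lesssim|\Delta S|_1\lesssim y$.

We need a better bound for large $y$. Let $\hat P_j=mf[\pi_{jn}]$, with $\hat P_{2M+1}=0$, and define

$$
Z_k=\min_{j\ge k}\big(\hat P_j+8(j-k)\big).
$$

Since $\hat P$ is nonincreasing, $0\le Z_k\le m$ and $0\le Z_k-Z_{k+1}\le8$. By (8), (13) and $|\zeta(P_j)-P_j|\le1$, we have $h_k=-Z_{k+1}+O(1)$. It follows that $E\lesssim m$ and $\operatorname{lip}(\Delta h)\lesssim\min\{1,E\}$.

Suppose that $Z_k'-Z_k=G\ge16$ for two points $f',f$. Let $j$ attain $Z_k$, and put $r=\lfloor G/16\rfloor$. For $j\le i\le\min\{j+r,2M+1\}$,

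$$
\hat P_i'\ge Z_k'-8(i-k)=\hat P_j+G-8(i-j)\ge\hat P_i+G/2.
$$

This fails at $i=2M+1$, so $j+r\le2M$. Apply (11), for the exact forms, to the sequence that is $0$ up to $j$, rises linearly to $1$ at $j+r$, and then stays constant. The resulting functional is the average of $\hat P_i/m$ over $j<i\le j+r$. We obtain $G\lesssim y/\sqrt r$, and hence $G\lesssim y^{2/3}$.

Thus $E\lesssim1+y^{2/3}$. Combining the three bounds on $E$ gives $E\lesssim\min\{y,y^{2/3},m\}$.

Now apply (11) for Player II to $\Delta h$, with $r$ equal to $E$ clipped to $[1,2M]$. This gives

$$
\|\Delta\nabla_x\phi\|_*\lesssim\frac{\sqrt M}m\min\{E,\sqrt E\}\lesssim\frac{\sqrt M}m\min\{y,y^{1/3},\sqrt m\}.
$$

The last minimum is at most $y^q$ if $q\ge1/3$, and at most $y^qm^{(1-3q)/2}$ if $q\le1/3$. These give the constants $H_q$ and $H_q'$, respectively.

*The Euclidean case.* Let $m=1$, so that all $Q_k$ vanish on $\mathcal U$. Every partial derivative of $\Gamma_i$ is $O(|S_i|+|t_i|+\kappa)$. Together with (Λ2), this shows that $|\nabla\Phi|_2\le|\nabla\Phi|_1=O(1)$. The $\ell_2$ bound in (10) holds for the norm (3), and now suffices for the exponents $a$ and $b$.

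The terms of $\Phi$ that involve both players depend only on $(u_{in},v_{in})_i$. Their total gradient is bounded and $O(1)$-Lipschitz in $\ell_2$. In the norm (3), we have $\|\sum_ic_iu_{in}\|_*\lesssim\sqrt M|c|_2$, and likewise for $v$. Hence a move of length $d$ by one player changes the other's gradient by $O(\sqrt M\min\{1,\sqrt Md\})$. This gives $H_p$ and $H_q$. ∎

**Proof of Proposition 8.** We may assume that the method makes $L-1$ queries, and we regard its output as query $L$. We construct $u$ as follows, and construct $v$ in the same way from Player II's queries.

At step $k\le J$, let $\Pi$ be the orthogonal projection, for $|\cdot|_0$, onto the span of the first $\min\{k,L\}$ queries. An orthonormal basis $(z_i)$ of this span satisfies $\sum_e\sum_iz_i[e]^2\le L$. Hence some child $\pi_k$ of $\pi_{k-1}$ has $\sum_iz_i[\pi_k]^2\le L/B\le\kappa^2/J$. Set

$$
u_k(z)=(z-\Pi z)[\pi_k].
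$$

By Cauchy–Schwarz, $u$ is a profile map.

All forms $u_j,v_j$ with $j\ge k$ vanish at query $k$. By Lemma 6(b), the answer to that query depends only on forms already chosen. The answers are therefore consistent with the final function $\phi=\Phi(u,v)$, whether or not $v$ is truncated. Both output profiles vanish beyond index $L$.

The point masses at the ends of the hidden paths have profiles within $\kappa$ of $\mathbf 1$, or of $\mathbf 1'$ after truncation. Every partial derivative of $\Phi$ is $O(1)$. So replacing the ideal profile by the actual one changes $\Phi$ by $O(J\kappa)\le1/8$, once $c_0$ is small enough. Lemma 6(c) now gives two conclusions.

- With $v$ truncated, $V\le-3/8$ and $\max_x\phi(\hat f,x)\ge-1/8$. Thus $\mathrm{err}_1\ge1/4$.
- Without truncation, $V\ge-1/8$ and $\min_f\phi(f,\hat x)\le-3/8$. Thus $\mathrm{err}_2\ge1/4$.

It remains to normalize. Let $W=O(\log J)$, with $W\ge1$, bound the regularizer in (2). Divide the regularizer by $W$ and the norm by $\sqrt W$. This multiplies each Hölder constant by at most $W$. By Lemma 7, dividing $\phi$ by a fixed quantity of order $HW$ then ensures (1), and the oracle's answers are scaled accordingly. For $m=1$, use (3), where $W=1$. ∎

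**Proof of Lemma 9.** Let $K=T+1$. Take $\mathcal F$ to be the Euclidean unit ball in $\mathbb R^{2K}$ and $\mathcal X=[0,1]$, and regard the output as query $K$. Put $r=1/(4\sqrt K)$ and $s=2r/(3K+3)$.

At query $k$, choose a unit vector $e_k$ orthogonal to Player I's first $k$ queries and to $e_1,\dots,e_{k-1}$. Define

$$
g(f)=\max_{j\le K}\big(\langle e_j,f\rangle-3js\big),\qquad\tilde g=\max\{g,-2r\}.
$$

Let $h(f)=\min_{z\in\mathbb R^{2K}}\{g(z)+|z-f|_2^2/(2s)\}$, and define $\tilde h$ from $\tilde g$ in the same way. Their gradients are bounded by $1$ and are $1/s$-Lipschitz. The minimizing $z$ lies within distance $s$ of $f$.

At distance less than $3s/2$ from query $k$, piece $k$ of $g$ exceeds every later piece, as well as the constant $-2r=-3(K+1)s$. So $h$ and $\tilde h$ give the same answers, and these depend only on vectors already chosen. Moreover,

$$
\min_{\mathcal F}h\le-4r,\qquad\tilde h\ge-2r,\qquad h(\hat f)=\tilde h(\hat f).
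$$

The payoff $\phi=\frac12s^ax\,(h(f)+3r)$ is convex-concave and satisfies (1), as does its counterpart built from $\tilde h$. For the first payoff, $\mathrm{err}_1\ge s^ar/2$ and $\mathrm{err}_2\ge\hat x\,s^ar/2$. For the second, $\mathrm{err}_2\ge(1-\hat x)s^ar/2$. Since $s^ar\asymp T^{-(1+3a)/2}$, the lemma follows. ∎
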